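# On the Memory Needed by a Bursty User of the Slotted Strongly Asynchronous Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bursty user sends $e^{n\nu}$ messages of $nR$ nats each in randomly located blocks among $e^{n\alpha}$, where $0<\nu<\alpha$. The receiver must recover every location and every message. Shahi, Tuninetti and Devroye posed this problem for a transmitter that encodes each block on its own. We study how far their trade-off improves when the transmitter carries one of $e^{n\sigma}$ states from block to block.

For synchronization only ($R=0$) over any binary-input channel of their model, we find the capacity region, up to its boundary, for every $\sigma>0$. If bursts are frequent enough, the largest $\nu$ at a fixed burst frequency jumps each time the memory can hold one more arrival time. For every rate and channel we prove the strong converse $\sigma\ge \nu/\rho^*-(R+\alpha-\nu)$, with a single-letter constant $\rho^*$. If the channel has no zero transition probabilities and $\rho^*\le1$, every $\sigma>\nu/\rho^*$ suffices. For constant composition codes we obtain the exact threshold above a critical rate. The results also hold under random access.

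## I. Introduction

A sensor that reports incidents is silent almost all of the time, so its receiver has to work out when it spoke as well as what it said. The sensor makes many reports during its life, and losing none of them is much harder than delivering one. Shahi, Tuninetti and Devroye [1] modelled this by a user who is active in exponentially many blocks, under a global error criterion.

In the code definition of [1], a codeword depends only on the block index and the current message. A device can also remember something about its earlier transmissions and use later bursts to protect them. This paper quantifies the resulting improvement, and its limits, in terms of the size of that memory.

### A. Past Work

For a single burst, the synchronization threshold was found in [2] and the trade-off with rate in [3], [4]. Error exponents for one slot were studied in [5], [6]. For exponentially many bursts, [1] states inner and outer bounds that meet at $R=0$ and at $\nu=0$. Related models have many users [7] or intermittently transmitted code symbols [8]. We know of no published result on the encoder memory needed in these models.

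The closest results concern synchronous trellis codes. Above the cutoff rate, the best shift-register codes with $S$ states have error probability $S^{-\rho+o(1)}$ per branch, where Gallager's function at $\rho$ equals $\rho R$ (Viterbi [9]; see also [10]). Theorem 2 is a bursty analogue of this law, and our analysis of diverging and merging paths follows that literature. Codes with long branches and short memory were studied in [11]. In our problem the transmission times are themselves data, the encoder can send only at those times, and the converse must cover arbitrary state machines.

We also borrow decoding by empirical information [12] and the straight-line argument of Shannon, Gallager and Berlekamp [13]. Our state update combines products of primes modulo a prime, used for Sidon sets in [14], with the random modulus of Karp and Rabin [15].

### B. Contributions

Put $\beta=\alpha-\nu$. Bursts are then about $e^{n\beta}$ blocks apart, and describing one takes about $n(R+\beta)$ nats.

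1. We give an achievable region for every channel and every $\sigma>0$. Above a critical rate it is exact among codes of a given composition (Theorem 1).
2. We prove a lower bound on the memory of every code. For channels without zero entries and with $\rho^*\le1$, it is tight to within the description of one burst (Theorem 2).
3. For $R=0$ and binary inputs, we find the exact threshold among all codes, with no critical rate restriction (Theorem 3). For frequent bursts it is discontinuous in $\sigma$, and the result extends to larger inputs with monotone likelihood ratios.
4. We transfer these results to random access (Theorem 4).

### C. Paper organization

Section II treats a fixed number of transmissions, and Section III treats random access. Section IV concludes. Technical proofs are in the Appendix.

### D. Notation

Logarithms are natural, $[i:j]=\{i,\dots,j\}$ and $[j]=[1:j]$. We write $Q_x=Q(\cdot|x)$, and $[PV]$ for the output law of channel $V$ with input law $P$. Mutual information is $I(P,V)$ and conditional divergence is $D(V\|Q|P)$. The type class of $P$ is $T(P)$, and the $V$-shell of $x^n$ is $T_V(x^n)$.

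We use three facts from [12, Ch. 2].

- There are polynomially many types and conditional types.
- If $x^n\in T(P)$ is sent through a channel $Q'$, a nonempty shell $T_V(x^n)$ has probability $e^{-nD(V\|Q'|P)}$, up to a polynomial factor.
- If $X^n$ is uniform on $T(P)$ and $y^n$ is fixed, then $\mathbb P[y^n\in T_V(X^n)]\le \mathrm{poly}(n)\,e^{-nI(P,V)}$.

## II. System model for fixed number of transmissions and main results

As in [1], $Q$ is a memoryless channel with finite alphabets $\mathcal X,\mathcal Y$, and the idle input $\star\in\mathcal X$ satisfies $Q_\star(y)>0$ for all $y$. There are $A$ blocks of $n$ channel uses. The data $U=(U_1,\dots,U_A)$ are uniform over the sequences in $[0:M]^A$ with exactly $K$ nonzero entries. A nonzero entry is a *burst*, and its value is the message.

A code with $S$ states consists of:

- State updates $h_t:[S]\times[0:M]\to[S]$ for $t\in[A]$ and an initial state $s_0$. They define $s_t=h_t(s_{t-1},U_t)$.
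- Encoders $f_t:[S]\times[M]\to\mathcal X^n$. Block $t$ carries $f_t(s_{t-1},U_t)$ if $U_t\ne0$, and $\star^n$ otherwise.
- A decoder that maps all $nA$ outputs to an estimate $\widehat U$. The error probability is $P_e=\mathbb P[\widehat U\ne U]$.

The model of [1] is the case $S=1$. As there, the clock and the codebooks are free.

Throughout, $R\ge0$, $0<\nu<\alpha$ and $\sigma>0$. We consider code sequences with
$$M=\lceil e^{nR}\rceil,\qquad A=\lceil e^{n\alpha}\rceil,\qquad K=\lceil e^{n\nu}\rceil,\qquad S\le e^{n\sigma+o(n)}.$$
The tuple $(R,\alpha,\nu,\sigma)$ is *achievable* if $P_e\to0$ for some such sequence. It is *impermissible* if $P_e\to1$ for every such sequence. A sequence has *composition $P$* if all codewords of its $n$th code have one type $P^{(n)}$, with $P^{(n)}\to P$. Set
$$\beta=\alpha-\nu,\qquad H=R+\beta,\qquad N=\lceil e^{n\beta}\rceil .$$

A *test channel* is a kernel $V$ that vanishes wherever $Q$ does. For $\rho\ge0$, minimizing over test channels, define
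$$E_\star(\rho,P)=\min_V\{D(V\|Q|P)+\rho D(V\|Q_\star|P)\},\tag{1}$$
$$E_0(\rho,P)=\min_V\{D(V\|Q|P)+\rho I(P,V)\}.\tag{2}$$
Both functions are continuous, nonnegative, concave in $\rho$ and concave in $P$. They vanish at $\rho=0$, with slopes $D(Q\|Q_\star|P)$ and $I(P,Q)$.

The minimum in (1) is attained by the tilted channel $Q^{(\lambda)}(\cdot|x)\propto Q_x^\lambda Q_\star^{1-\lambda}$ of [1], with $\lambda=1/(1+\rho)$. Therefore
$$E_\star(\rho,P)=\sum_xP(x)G_x(\rho),\qquad G_x(\rho)=-(1+\rho)\log\sum_yQ_x(y)^{\frac1{1+\rho}}Q_\star(y)^{\frac\rho{1+\rho}}.\tag{3}$$

For integers $a,k\ge0$, let
$$r_{a,k}=aH+kR-\sigma,\qquad g_{a,k}(\rho)=aE_\star(\rho,P)+kE_0(\rho,P)-\rho\,r_{a,k},\tag{4}$$
$$F_{a,k}=\max_{0\le\rho\le1}g_{a,k}(\rho),\qquad \nu_P=\inf_{a,k:\ r_{a,k}>0}F_{a,k}.\tag{5}$$
The pair $(a,k)$ describes $a+k$ consecutive bursts whose messages are all in doubt and of which $a$ also have doubtful locations. The part of this information that does not fit in the state is $r_{a,k}$.

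We say that $(a,k)$ is *above the critical rate* if the right derivative of $g_{a,k}$ at $\rho=1$ is negative. We call $P$ *admissible* if $R<I(P,Q)$ and $H<D(Q\|Q_\star|P)$.

**Theorem 1.** *Let $P$ be admissible.*

*(a) If $\nu<\nu_P$, the tuple is achievable with codes of composition $P$.*

*(b) If $\nu>F_{a,k}$ for a pair with $r_{a,k}>0$ that is above the critical rate, then $P_e\to1$ for every code sequence of composition $P$.*

*Hence $\nu_P$ is the exact threshold for composition $P$ whenever a pair above the critical rate attains the infimum in (5).*

*Proof.* **Achievability.** By admissibility there are $\rho_0\in(0,1]$ and $\eta>0$ with
$$E_\star(\rho_0,P)\ge\rho_0(H+2\eta),\qquad E_0(\rho_0,P)\ge\rho_0(R+\eta).\tag{6}$$
Put $\gamma=\rho_0\eta/2$ and fix an integer $L_0>\nu/\gamma$. Let
$$\Gamma=n^2N,\qquad \Theta=(L_0+1)\Gamma,\qquad \Omega=\lceil e^{n\sigma+\sqrt n}\rceil.$$

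*State update.* Let $\pi_i=O(i\log i)$ be the $i$th prime. Label blocks $t$ and pairs $(c,m)\in[0:L_0]\times[M]$ by
$$p(t)=\pi_{3(t\bmod\Theta)+1},\qquad p'(c,m)=\pi_{3(cM+m)+2}.$$
These labels are at most $\mathrm{poly}(n)e^{n\beta}$ and $\mathrm{poly}(n)e^{nR}$, respectively. Draw $i$ uniformly from $[\Omega+1:2\Omega]$ and put $q=\pi_{3i}$. Then $q>\Omega$, and $q$ is not a label.

The state is a pair $(c,w)\in\mathbb Z_{L_0+1}\times\mathbb Z_q^*$, initially $(0,1)$. Idle blocks leave it unchanged. Message $m$ in block $t$ updates it by
$$(c,w)\longmapsto\big(c+1,\ w\,p(t)\,p'(c,m)\big).$$
There are $e^{n\sigma+o(n)}$ states.

*Codebook generation.* Fix types $P^{(n)}\to P$. Given $q$, draw all $f_t(s,m)$ independently and uniformly from $T(P^{(n)})$.

*Decoder.* For $y^n\in T_V(x^n)$, put $\phi(x^n,y^n)=nD(V\|Q_\star|P^{(n)})$. Let $x_t^n(u')$ be the codeword that data $u'$ produce in block $t$. The decoder maximizes, over all $u'\in[0:M]^A$,
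$$\Phi(u')=\sum_{t:\,u'_t\ne0}\big[\phi(x_t^n(u'),y_t^n)-n(H+\eta)\big].$$

*Error events.* With probability at least $1-Ae^{-K\Gamma/A}\to1$, every $\Gamma$ consecutive blocks contain a burst. Fix data $u$ with this property. Let its bursts be in blocks $t_1<\dots<t_K$, and put $t_0=0$ and $t_{K+1}=A+1$.

A *detour of shape $(j,a,k,b)$* is a sequence $u'\ne u$ obtained from $u$ as follows. Among the bursts numbered $j+1,\dots,j+a+k$, delete $a$ and retain the other $k$ with arbitrary messages. Then insert $b$ bursts into blocks that are idle in $u$ and lie strictly between $t_j$ and $t_{j+a+k+1}$. These $\ell=a+k+b$ blocks form the *support* of the detour.

- The detour is *separated* if, in every retained block, the pair (incoming state, message) differs under $u$ and $u'$.
- It is *merged* if the two states agree after the last block of the support.
- Its *gain* is the contribution of the support to $\Phi(u')-\Phi(u)$.

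Suppose that the decoder outputs $\widehat u\ne u$. Let $t'$ be the first block in which they differ. Let $t''\ge t'$ be the first block after which their states agree, or $A$ if there is none. The sequence equal to $\widehat u$ on $[t':t'']$ and to $u$ elsewhere is a separated detour, with support the blocks of $[t':t'']$ that are active in $u$ or $\widehat u$. It is merged or has $j+a+k=K$. Its gain is nonnegative, since otherwise replacing $\widehat u$ by $u$ on $[t':t'']$ would increase $\Phi$.

For a fixed shape and set of deleted bursts, the number of detours is at most
$$\binom{(a+k+1)\Gamma}{b}M^{k+b}\le e^{a+k+1}\Gamma^bM^{k+b}\le e^{n(bH+kR+\ell\,o(1))}.\tag{7}$$
Let $\mathcal D$ be a family of separated detours among these, which may depend on $q$. Appendix A shows that, for $0\le\rho\le1$,
$$\mathbb P[\text{some member of }\mathcal D\text{ has gain}\ge0]\le(\mathbb E|\mathcal D|)^\rho\,e^{-n[aE_\star(\rho,P)+kE_0(\rho,P)-\rho(a-b)(H+\eta)-\ell\,o(1)]}.\tag{8}$$
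The terms $o(1)$ do not depend on the shape.

*Long and terminal detours.* Take $\rho=\rho_0$. By (6) and (7), the bound (8) is at most $e^{-n\ell(2\gamma-o(1))}$. For each $\ell$ there are at most $(\ell+1)^22^\ell$ choices of $(a,k,b)$ and the deleted set. For large $n$, detours with $\ell>L_0$ therefore contribute at most
$$(K+1)\sum_{\ell>L_0}e^{-n\gamma\ell}\to0 .$$
If $j+a+k=K$, then $(a,k)$ determines $j$. Such detours contribute at most $\sum_{\ell\ge1}e^{-n\gamma\ell}\to0$.

*Short merged detours.* Let $\ell\le L_0$. The counters can agree only if $a=b$, so assume this.

Let $\Pi$ be the product of the labels $p$ of the deleted blocks and the labels $p'$ of the $a+k$ bursts of $u$ in the support. Define $\Pi'$ in the same way from the inserted blocks and the bursts of $u'$. Neither integer depends on $q$. Cancelling common invertible factors shows that merging requires $\Pi\equiv\Pi'\pmod q$.

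We claim that $\Pi\ne\Pi'$. The support spans fewer than $\Theta$ blocks, so its blocks have distinct labels, and equality would force $a=0$. The $k\le L_0$ retained bursts would then have distinct counter values, the same under $u$ and $u'$. Unique factorization would give equal messages, and hence $u'=u$.

Both integers are at most $\mathrm{poly}(n)e^{n(\sigma+r_{a,k})}$. If $r_{a,k}\le0$, they are smaller than $q$ for large $n$, so the detour cannot merge.

If $r_{a,k}>0$, then $\Pi-\Pi'$ has $O(n)$ prime divisors, so the detour merges with probability $O(n)/\Omega$. By (7), the family of separated merged detours has $\mathbb E|\mathcal D|\le e^{nr_{a,k}+o(n)}$. With the best $\rho$, the bound (8) becomes $e^{-nF_{a,k}+o(n)}$. The sum over at most $K+1$ values of $j$ and boundedly many other choices vanishes because $\nu<\nu_P$.

The ensemble average of $P_e$ thus tends to zero, so some deterministic code sequence has $P_e\to0$.

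**Converse.** Later bursts can learn about a run of earlier bursts only through the state. Runs that end in the same state must therefore be told apart from their own outputs. The next lemma, proved in Appendices B–D, makes this precise for arbitrary codes.

Call $Q$ *monotone* if $\mathcal Y$ can be ordered so that $Q_x(y)/Q_\star(y)$ is nondecreasing in $y$ for every $x$. Every channel with $\mathcal X=\{\star,1\}$ is monotone.

**Lemma 1.** *Suppose that $P_e$ does not tend to one for some code sequence, and fix $L\ge1$. There are distributions $P_1,\dots,P_L$, each a limit point of codeword types, with the following property.*

*Take any interval $\mathcal W\subseteq[L]$ and any $\mathcal B\subseteq\mathcal W$ with $r:=r_{|\mathcal B|,|\mathcal W\setminus\mathcal B|}>0$. For test channels $\mathbf V=(V_j)_{j\in\mathcal W}$, put*
$$d(\mathbf V)=\sum_{j\in\mathcal W}D(V_j\|Q|P_j),\qquad J(\mathbf V)=\sum_{j\in\mathcal B}D(V_j\|Q_\star|P_j)+\sum_{j\in\mathcal W\setminus\mathcal B}I(P_j,V_j),$$
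*and let $g(\rho)=\min_{\mathbf V}\{d(\mathbf V)+\rho(J(\mathbf V)-r)\}$.*

*(i) If $J(\mathbf V)<r$, then $\nu\le d(\mathbf V)$.*

*(ii) If $g(\rho)<0$ for some $\rho>0$, then $\nu\le\sup_{\rho\ge0}g(\rho)$.*

*(iii) If $Q$ is monotone and $\mathcal B=\mathcal W$, then $\nu\le\max_{0\le\rho\le1}g(\rho)$.*

To prove (b), suppose that $P_e\not\to1$. Take $L=a+k$, $\mathcal W=[L]$ and $|\mathcal B|=a$. Every $P_j$ equals $P$, so $g=g_{a,k}$. This concave function has a negative right derivative at $1$. It is therefore eventually negative, and its supremum is $F_{a,k}$. Part (ii) gives $\nu\le F_{a,k}$, a contradiction. ∎

**Remark 1.** For $R>0$, let
$$\kappa=\min\left\{\frac{E_\star-E_\star'}{H},\ \frac{E_0-E_0'}{R}\right\},$$
with values and right derivatives taken at $\rho=1$. A pair with $r_{a,k}>0$ that is not above the critical rate satisfies
$$F_{a,k}\ge g_{a,k}(1)\ge a(E_\star-E_\star')+k(E_0-E_0')\ge\kappa\sigma .$$
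By (6), the infimum in (5) is attained. Hence the threshold in Theorem 1 is exact whenever $\nu_P<\kappa\sigma$.

We next remove the restriction on compositions. Define
$$\rho^*=\sup\{\rho\ge0:\ E_\star(\rho,P)\ge\rho H\text{ and }E_0(\rho,P)\ge\rho R\text{ for some }P\}.$$
This constant depends only on $Q$, $R$ and $\beta$. It is positive if an admissible $P$ exists.

**Theorem 2.** *(a) For every channel, the tuple is impermissible if $\nu>\rho^*(\sigma+H)$.*

*(b) If $Q$ has no zero entries, the tuple is achievable if $\nu<\min\{\rho^*,1\}\,\sigma$.*

*In particular, if $Q$ has no zero entries and $0<\rho^*\le1$, the infimum $\sigma^*$ of the achievable memory exponents satisfies*
$$\frac\nu{\rho^*}-(R+\beta)\ \le\ \sigma^*\ \le\ \frac\nu{\rho^*}.$$

*Proof.* **Achievability.** We first show that each of $E_\star(\rho,P)/\rho$ and $E_0(\rho,P)/\rho$ is strictly decreasing in $\rho$ or identically zero. If the ratio is not strictly decreasing, concavity makes the function linear near zero. Then $V=Q$ attains the minimum in (1) or (2) for some $\rho>0$. The point $Q$ is interior, and $D(V\|Q|P)$ has zero gradient there. So $Q$ also minimizes the convex second term, whose minimum is zero. The function is then identically zero.

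Put $\rho=\nu/\sigma<\min\{\rho^*,1\}$. It follows that some $P$ has
$$E_\star(\rho,P)>\rho H,\qquad E_0(\rho,P)>\rho R.$$
(If $R=0$ and $E_0$ vanishes, move a little mass to $\star$ to make it positive.) This $P$ is admissible. For every $(a,k)\ne(0,0)$, the value $g_{a,k}(\rho)$ exceeds $\rho\sigma=\nu$ by at least a fixed positive amount. Theorem 1(a) applies.

**Converse.** Put $\rho=\nu/(\sigma+H)>\rho^*$. By compactness there is $\xi>0$ such that
$$\min\{E_\star(\rho,P)-\rho H,\ E_0(\rho,P)-\rho R\}\le-\xi\qquad\text{for all }P.$$
Suppose that $P_e\not\to1$, and apply Lemma 1 with $L>\rho\sigma/\xi$. At the average of $P_1,\dots,P_L$, one of the two differences is at most $-\xi$.

- If it is the first, let $V_j$ attain (1) at $P_j$, and put $\Delta_j=H-D(V_j\|Q_\star|P_j)$.
- If it is the second, let $V_j$ attain (2) at $P_j$, and put $\Delta_j=R-I(P_j,V_j)$.

Let $d_j=D(V_j\|Q|P_j)\ge0$. In both cases $\Delta_j\le H$, and concavity in $P$ gives
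$$\sum_{j=1}^L(d_j-\rho\Delta_j)\le-L\xi .$$

Let $i\in[0:L]$ be the last index at which the partial sums of $d_j-\rho\Delta_j$ are largest. Then $i<L$, and every nonempty interval starting at $i+1$ has a negative sum. The sum over $[i+1:L]$ is at most $-L\xi$, so $\sum_{j>i}\Delta_j>\sigma$.

Let $\mathcal W$ be the shortest interval starting at $i+1$ with $\sum_{\mathcal W}\Delta_j>\sigma$. By minimality,
$$d(\mathbf V)=\sum_{\mathcal W}d_j<\rho\sum_{\mathcal W}\Delta_j\le\rho(\sigma+H)=\nu .$$
The inequality $\sum_{\mathcal W}\Delta_j>\sigma$ says that $J(\mathbf V)<r$, with $\mathcal B=\mathcal W$ in the first case and $\mathcal B=\emptyset$ in the second. This contradicts Lemma 1(i). ∎

For synchronization only, the remaining gap can be closed on binary-input channels. Define
$$\nu^{\rm synch}(\beta,\sigma)=\inf_{\ell\in\mathbb N:\ \ell\beta>\sigma}\ \max_{x\in\mathcal X}\ \max_{0\le\rho\le1}\big\{\ell G_x(\rho)-\rho(\ell\beta-\sigma)\big\}.\tag{9}$$

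**Theorem 3.** *Let $R=0$ and let $Q$ be monotone. The tuple is impermissible if $\nu>\nu^{\rm synch}(\beta,\sigma)$. It is achievable if $\nu<\nu^{\rm synch}(\beta,\sigma)$ in each of the following cases:*

*(i) $\mathcal X=\{\star,1\}$ and $\beta\ne D(Q_1\|Q_\star)$;*

*(ii) $\mathcal X$ is arbitrary and $\beta<\max_xG_x(1)$.*

*In case (ii), the infimum in (9) is attained at $\ell=\lfloor\sigma/\beta\rfloor+1$.*

*Proof.* **Achievability.** Let $\Psi_\ell(x)$ be the innermost maximum in (9). We first find a letter $x$ with
$$\beta<D(Q_x\|Q_\star),\qquad \nu<\Psi_\ell(x)\quad\text{for all }\ell>\sigma/\beta.\tag{10}$$
We use the inequality $G_x(\rho)\le\rho D(Q_x\|Q_\star)$.

In case (i), if $\beta>D(Q_1\|Q_\star)$, then (9) is zero and there is nothing to prove. Otherwise $x=1$ satisfies (10).

In case (ii), let $(x,\rho)$ attain the two maxima at $\ell_0=\lfloor\sigma/\beta\rfloor+1$. Comparison with $\rho=1$ gives
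$$\rho\sigma+\ell_0\big(G_x(\rho)-\rho\beta\big)>\sigma,$$
so $G_x(\rho)>\rho\beta$. Hence $\beta<D(Q_x\|Q_\star)$, and the same $(x,\rho)$ gives a larger value at every $\ell>\ell_0$. This proves (10) and the last claim of the theorem.

Let $P$ put mass $1-\varepsilon$ on $x$ and $\varepsilon$ on $\star$. For small $\varepsilon>0$ it is admissible, and $E_\star(\rho,P)=(1-\varepsilon)G_x(\rho)$. Since $R=0$, we have $F_{a,k}\ge F_{a,0}$. Evaluating at a fixed small $\rho$ shows that $F_{a,0}$ grows at least linearly in $a$, uniformly for small $\varepsilon$. Thus only finitely many $a$ matter, and for each of them $F_{a,0}\to\Psi_a(x)$ as $\varepsilon\to0$. So $\nu<\nu_P$ for small $\varepsilon$, and Theorem 1(a) applies.

**Converse.** Suppose that $P_e\not\to1$. For each $\ell>\sigma/\beta$, apply Lemma 1(iii) with $L=\ell$ and $\mathcal B=\mathcal W=[\ell]$. By (3), $g(\rho)\le\ell\max_xG_x(\rho)-\rho(\ell\beta-\sigma)$. Hence $\nu\le\nu^{\rm synch}(\beta,\sigma)$. ∎

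**Remark 2.** In case (ii), put $G=\max_xG_x(1)$. As $\sigma\uparrow\ell\beta$, the threshold tends to $\ell G$. At $\sigma=\ell\beta$ it is at least $(\ell+1)G-\beta$. It therefore jumps by at least $G-\beta$ at every positive multiple of $\beta$. The converse of [1] is built on errors that displace one burst. Here the limiting errors involve $\lfloor\sigma/\beta\rfloor+1$ bursts.

**Example 1.** Take the binary symmetric channel of [1], with crossover probability $\delta$ and $\star=0$. Let $d_B=-\log\big(2\sqrt{\delta(1-\delta)}\big)$. Then $G_1(1)=2d_B$ and $G_1'(1)=d_B$. For $\beta\le d_B$ the maximum in (9) is at $\rho=1$, so
$$\nu^{\rm synch}(\beta,\sigma)=\sigma+\big(\lfloor\sigma/\beta\rfloor+1\big)(2d_B-\beta).$$
For $\delta=0.11$ and $\beta=0.3$, the region of [1, Theorem 2] ends at $\nu\approx0.329$. With memory, the thresholds are:

| $\sigma$ | $0.15$ | $\uparrow0.3$ | $0.3$ | $\uparrow0.6$ | $0.6$ |
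|---|---|---|---|---|---|
| $\nu^{\rm synch}$ | $0.788$ | $0.938$ | $1.575$ | $1.875$ | $2.513$ |

At $R=0.33$, about 95% of capacity, the same parameters give $\rho^*\approx0.081$. By Theorem 2, the least number of states is about $K^{12.4}$, to within a factor $e^{0.63n+o(n)}$.

For uniform $P$ at this rate, $\kappa\approx0.264$, while Theorems 1(a) and 2(a) give $\nu_P\le\rho^*(\sigma+0.63)$. By Remark 1, $\nu_P$ is the exact threshold for that composition for every $\sigma\ge0.4$.

**Remark 3.** The inner bound in [1, Theorem 1] allows $R$ to approach $I(P,Q)$ at a fixed $\nu>0$. Its decoding step treats the $K$ messages as one long random codeword, which requires coding across bursts. Theorem 2 shows that in general no fixed $\sigma$ attains that bound, and so neither does $S=1$.

For instance, on the channel above take $\alpha=0.2$ and $\nu=0.015$. Every $R$ below the capacity $C$ satisfies the inequalities of [1], with $P$ uniform and $Q^{(\lambda)}(1|1)=0.8$. However, $\max_PE_0(\rho,P)<\rho C$ for each $\rho>0$. As $R\uparrow C$, it follows that $\rho^*\to0$ and $\sigma^*\to\infty$.

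## III. System model for random transmissions and main result

In the second model of [1], each of the $A=\lceil e^{n\alpha}\rceil$ blocks independently holds a burst with probability $e^{-n\beta}$. Messages are independent and uniform, and the receiver is not told the number of bursts. Codes with $S$ states are defined as in Section II.

**Theorem 4.** *For $0<\beta<\alpha$, Theorems 1–3 hold in the random access model with $\nu=\alpha-\beta$.*

*Proof.* **Achievability.** The encoder and decoder of Theorem 1 do not use the realized number of bursts. Their analysis needs only that there are at most $e^{n\nu+o(n)}$ bursts and that every $\Gamma$ consecutive blocks contain one. Both hold with probability tending to one, by Markov's inequality and a union bound.

**Converse.** The law of $U$ enters the proof of Lemma 1 only through properties (P1) and (P2) of Appendix B. Cells are now independent, and each holds exactly one burst with probability tending to $e^{-1}$. Both properties follow. ∎

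## IV. Conclusion

We bounded the number of bursts that a transmitter with $e^{n\sigma}$ states can deliver without a single error. The bounds meet for synchronization over binary-input channels, and for constant composition codes above the critical rate. For unrestricted codes on channels without zero entries, they determine the memory to within one burst when $\rho^*\le1$. We have not closed that last gap, and we have no matching bounds for general channels when $\rho^*>1$.

## Appendix

### A. Proof of (8)

Let $\mathcal F$ consist of $q$, the transmitted codewords and the outputs of the blocks that are active in $u$. In such a block $t$, let $V_t$ be the conditional type of the output given the transmitted codeword. Fix a separated detour. Given $\mathcal F$, the blocks of its support contribute independently to the gain.

In an inserted block the output is noise, so the shell bound gives $\mathbb E[e^{\phi}\mid\mathcal F]\le\mathrm{poly}(n)$.

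In a retained block, use the identity
$$D(V\|Q_\star|P^{(n)})=I(P^{(n)},V)+D([P^{(n)}V]\|Q_\star).$$
The last term depends only on the output, so it cancels from the gain. By separation, the detour's codeword is uniform and independent of $\mathcal F$. Its empirical mutual information $I'$ with the output therefore satisfies $\mathbb E[e^{nI'}\mid\mathcal F]\le\mathrm{poly}(n)$.

Consequently,
$$\mathbb E[e^{\rm gain}\mid\mathcal F]\le\Xi:=\mathrm{poly}(n)^{\ell}\,e^{n(a-b)(H+\eta)}\prod_{t\text{ deleted}}e^{-nD(V_t\|Q_\star|P^{(n)})}\prod_{t\text{ retained}}e^{-nI(P^{(n)},V_t)}.$$
The variable $\Xi$ is the same for all members of $\mathcal D$. By Markov's inequality and the union bound, the conditional probability of the event in (8) is at most $\min\{1,|\mathcal D|\Xi\}\le(|\mathcal D|\Xi)^\rho$.

The $V_t$ are independent of each other and of $q$. By the shell bound, the $\rho$th moment of a deleted factor is at most $\mathrm{poly}(n)e^{-nE_\star(\rho,P^{(n)})}$. That of a retained factor is at most $\mathrm{poly}(n)e^{-nE_0(\rho,P^{(n)})}$. Continuity in $P$ and Jensen's inequality $\mathbb E[|\mathcal D|^\rho]\le(\mathbb E|\mathcal D|)^\rho$ give (8).

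### B. Proof of Lemma 1: reduction to a block code

Divide the blocks into *cells* of $N$ blocks, and group the cells into *segments* of $L$ cells. A segment is *regular* if each of its cells holds exactly one burst. Leftover blocks form one further cell and segment, which is not regular. We use two properties.

**(P1)** Given the number of bursts in each cell, the data in different cells are independent and uniform.

**(P2)** With probability tending to one, there are at least $e^{n\nu-o(n)}$ regular segments.

The first is immediate. For the second, $KN/A\to1$, so a given full segment is regular with probability
$$N^L\binom{A-LN}{K-L}\Big/\binom AK\to e^{-L}.$$
Likewise, two given segments are both regular with probability tending to $e^{-2L}$. Chebyshev's inequality gives (P2).

Reveal to the decoder all cell counts and the states at all segment boundaries. By (P1), the posterior law of $U$ is then a product over segments. An optimal decoder thus decodes each segment from its own outputs, counts and two boundary states.

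The data of a regular segment are uniform on $\mathcal Z=([N]\times[M])^L$. Let $\epsilon_n$ be the least error probability of a decoder for a regular segment, minimized over segments and initial states. Given the counts and all earlier data and outputs, a regular segment is decoded correctly with probability at most $1-\epsilon_n$. By (P2),
$$1-P_e\le(1-\epsilon_n)^{e^{n\nu-o(n)}}+o(1).$$
Since $P_e\not\to1$, we have $\epsilon_n\le e^{-n\nu+o(n)}$ along a subsequence. For each such $n$, fix a segment and an initial state attaining $\epsilon_n$.

Each $z\in\mathcal Z$ produces $L$ codewords. Some vector of types $(P_1^{(n)},\dots,P_L^{(n)})$ is shared by a set $\mathcal Z'$ with $|\mathcal Z'|\ge|\mathcal Z|/\mathrm{poly}(n)$. Pass to a further subsequence on which $P_j^{(n)}\to P_j$ for every $j$. These limits are the distributions in the lemma.

Now fix $\mathcal W$ and $\mathcal B$. Partition $\mathcal Z'$ according to:

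- the data in the cells outside $\mathcal W$;
- the burst locations in the cells of $\mathcal W\setminus\mathcal B$;
- the state after the last cell of $\mathcal W$.

The number of classes is at most
$$|\mathcal Z|\,S\,N^{-|\mathcal B|}M^{-|\mathcal W|}\le|\mathcal Z|e^{-nr+o(n)}.$$
Classes of at least half the average size cover at least half of $\mathcal Z'$. One of them, $\mathcal C$, therefore satisfies
$$|\mathcal C|\ge e^{nr-o(n)},\qquad \mathbb P[\text{segment error}\mid z\in\mathcal C]\le e^{-n\nu+o(n)}.\tag{11}$$

All members of $\mathcal C$ give the same boundary states and the same channel inputs outside $\mathcal W$. Those states, and the outputs outside $\mathcal W$, carry no information about which member was sent.

Hence $\mathcal C$ is a block code on the cells of $\mathcal W$ whose optimal average error probability $P_e(\mathcal C)$ obeys the bound in (11). Each of its words has one burst of type $P_j^{(n)}$ in cell $j$. For $j\notin\mathcal B$, the location of that burst is common to all words.

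### C. Proof of Lemma 1(i) and (ii)

We show that every block code of the form just described, with at least $e^{nr-o(n)}$ words and any cell length, satisfies
$$P_e(\mathcal C)\ge e^{-nd(\mathbf V)-o(n)}\qquad\text{whenever }J(\mathbf V)<r.\tag{12}$$
Together with (11), this gives (i).

Let $\mathbb P_z$ be the output law of word $z$. Let $\widetilde{\mathbb P}_z$ be the law when the burst in cell $j$ passes through $V_j$ instead, with idle blocks unchanged. Let $\mathbb Q$ be the product law whose symbols follow $[P_j^{(n)}V_j]$ in the common burst block of each cell $j\notin\mathcal B$, and $Q_\star$ elsewhere.

For every $z$, we have $D(\widetilde{\mathbb P}_z\|\mathbb Q)=nJ(\mathbf V)+o(n)$. This bounds the mutual information between word and output under $\widetilde{\mathbb P}$. By Fano's inequality, any decoder errs under $\widetilde{\mathbb P}$ with probability at least $1-J(\mathbf V)/r-o(1)$, which is bounded away from zero.

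Under $\widetilde{\mathbb P}_z$, the variable $\log(\widetilde{\mathbb P}_z/\mathbb P_z)$ is a sum of $n|\mathcal W|$ independent bounded terms, and its mean is $nd(\mathbf V)+o(n)$. It exceeds its mean by $n^{2/3}$ with probability $o(1)$, uniformly in $z$. Changing measure on the rest of the error event gives (12).

For (ii), note that $d$ and $J$ are continuous and convex on a compact convex set. A negative value of $g$ provides $\mathbf V^0$ with $J(\mathbf V^0)<r$. By convex duality,
$$\sup_{\rho\ge0}g(\rho)=\min\{d(\mathbf V):J(\mathbf V)\le r\}.$$
Let $\mathbf V^1$ attain this minimum. Apply (i) to $(1-\varepsilon)\mathbf V^1+\varepsilon\mathbf V^0$ and let $\varepsilon\downarrow0$.

### D. Proof of Lemma 1(iii)

Take every $V_j=Q^{(1/2)}$, and write $d$ and $J$ for the resulting values. Then $g(\rho)\le d+\rho(J-r)$, with equality at $\rho=1$. If $r>J$, the function $g$ is eventually negative and attains its supremum on $[0,1]$, so (ii) applies. Assume now that $r\le J$, and fix $0<\theta<r/J$.

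*Splitting the blocks.* Choose $\mathcal I\subset[n]$ of size $\lfloor\theta n\rfloor$ uniformly at random. By Chebyshev's inequality, a codeword restricted to $\mathcal I$ has type within $n^{-1/3}$ of its full type with probability $1-o(1)$. Fix a set $\mathcal I$ for which this holds for all bursts of at least half of the words.

Among these words, keep the largest subcode $\mathcal C'$ with a common vector of restricted types. Then $|\mathcal C'|\ge|\mathcal C|/\mathrm{poly}(n)$, so $\mathcal C'$ also satisfies (11). Its types on $\mathcal I$ and on $[n]\setminus\mathcal I$ converge to the $P_j$.

Let $y_1$ collect the outputs in positions $\mathcal I$ of all blocks, and let $y_2$ collect the others. Denote their laws under word $z$ by $\mu_z$ and $\mu'_z$. Let $P_e^{(1)}$ be the optimal error probability of $\mathcal C'$ from $y_1$ alone. Applying (12) with blocklength $\lfloor\theta n\rfloor$ and rate $r/\theta>J$ gives
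$$P_e^{(1)}\ge e^{-n\theta d-o(n)}.\tag{13}$$

*Combining the two parts.* Put
$$\omega=\min_{z,z'\in\mathcal C'}\sum_{y_2}\min\{\mu'_z(y_2),\mu'_{z'}(y_2)\}.$$
We claim the following form of the product bound of [13]:
$$P_e(\mathcal C')\ge\tfrac12\,\omega\,P_e^{(1)}.\tag{14}$$

To see this, write
$$|\mathcal C'|P_e(\mathcal C')=\sum_{y_1,y_2}\Big[\sum_z\mu_z(y_1)\mu'_z(y_2)-\max_z\mu_z(y_1)\mu'_z(y_2)\Big].$$
For fixed $y_1$, order the values $\mu_z(y_1)$ as $m_1\ge m_2\ge\cdots$, and pair the words of ranks $2i-1$ and $2i$. The bracket is at least the sum, over pairs, of the smaller term in each pair. Its sum over $y_2$ is therefore at least
$$\omega\sum_im_{2i}\ge\frac\omega2\sum_{i\ge2}m_i.$$
Summing over $y_1$ gives (14).

*Bounding $\omega$.* Let $\mathbb P_\star$ be the pure noise law of $y_2$, and let $\Lambda_z=\mu'_z/\mathbb P_\star$. Because $Q$ is monotone, $\Lambda_z$ is nondecreasing in every coordinate. Because the types are common, its law under $\mathbb P_\star$ does not depend on $z$.

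Harris's inequality states that two increasing events determined by independent ordered variables are nonnegatively correlated [16]. For every $v>0$, it gives
$$\mathbb E_\star\min\{\Lambda_z,\Lambda_{z'}\}\ge v\,\mathbb P_\star[\Lambda_z\ge v,\ \Lambda_{z'}\ge v]\ge v\,\mathbb P_\star[\Lambda_z\ge v]^2 .$$

Consider the event that, in every burst block of $z$, the outputs outside $\mathcal I$ lie in a fixed shell whose conditional type is a test channel approximating $Q^{(1/2)}$. Its probability under $\mathbb P_\star$ is $e^{-n(1-\theta)J+o(n)}$. On this event $\Lambda_z$ has a constant value $v=e^{n(1-\theta)(J-d)+o(n)}$. Hence
$$\omega\ge e^{-n(1-\theta)(d+J)-o(n)}.\tag{15}$$

Combining (11) with (13)–(15) gives $\nu\le d+J-\theta J$. Letting $\theta\uparrow r/J$ yields $\nu\le d+J-r=g(1)$, which proves (iii). ∎
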